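\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsthm,amsmath,amssymb,enumitem}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\RAND}{\mathrm{RAND}}
\newcommand{\AVG}{\mathrm{AVG}}
\newcommand{\Pa}{\mathrm{Pa}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathcal{T}}

\title{Learning Causal Graphs with Small Interventions is\\
Quasi-NP-Hard to Approximate Below a Factor of Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A causal DAG with a known chordal essential graph $G$ is to be identified by adaptive, noiseless interventions on at most $k$ variables each. Let $\OPT$ be the least number of interventions that suffices in the worst case. We prove that, unless NP can be solved in quasi-polynomial time, no deterministic quasi-polynomial time algorithm with input $(G,k)$ can guarantee $(2-\epsilon)\OPT$ interventions. This remains true if its interventions may exceed the size limit by any constant factor. Under the same assumption, the optimal expected number of interventions, for randomized algorithms or under the uniform prior, cannot be approximated within $1+1/e-\epsilon$.

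We match the factor two by quasi-polynomial time algorithms in two settings, each of which contains the hard instances. On $d$-trees, for all $d$ and $k$, we use $2\,\OPT+O(S)$ interventions, where $S\le\OPT$ is the size of a smallest separating system for a largest clique. On any connected chordal graph with $n$ vertices, $r$ maximal cliques and clique number $\chi$, we use at most $2\,\OPT+1$ interventions, provided that $k\ge(24(n-r)\lceil\log_2\chi\rceil)^2$. Whether the factor two can be attained for all $G$ and $k$ remains open.
\end{abstract}

\section{Introduction}
Observational data determine a causal directed acyclic graph (DAG) only up to Markov equivalence. The remaining edge directions are found by \emph{interventions}, in which the experimenter randomizes some of the variables \cite{Pearl,EGS}. An experiment usually costs far more than the computation that plans it. One would therefore like to know how close a feasible computation can come to the smallest possible number of experiments.

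When interventions may have any size, nothing is lost. Hauser and B\"uhlmann \cite{HB14} showed that the worst case optimum is $\lceil\log_2\chi\rceil$, where $\chi$ is the clique number of the undirected part of the essential graph, and they attain it in polynomial time. Shanmugam, Kocaoglu, Dimakis and Vishwanath \cite{SKDV} studied interventions on at most $k$ variables. They proved that on a complete graph an adaptive deterministic algorithm can do no better than a separating system. This gives a lower bound $S(\chi,k)$ for every chordal graph. They asked for stronger lower bounds, from which better approximation guarantees would follow.

Later work treated trees \cite{Greenewald} and found lower bounds that hold for every DAG in an equivalence class \cite{Squires,PSS}. Choo, Shiragur and Bhattacharyya \cite{CSB} gave a polynomial time algorithm that, for $k>1$, is within a factor $O(\log n\log k)$ of the number of interventions needed to verify the true DAG, and hence of the optimum. On the negative side, Lindgren et al.\ \cite{Lindgren} proved that minimizing the total cost of a non-adaptive design is NP-hard. None of these results excludes an efficient adaptive algorithm whose number of interventions is within one percent of the optimum.

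\textbf{Our Contributions:} We show that limited computation can double the number of experiments. Below, $k$ is part of the input, and QP is the class of problems solvable in deterministic quasi-polynomial time.
\begin{enumerate}[itemsep=0pt,leftmargin=1.6em]
\item Unless $\mathrm{NP}\subseteq\mathrm{QP}$, no deterministic quasi-polynomial time algorithm comes within a factor $2-\epsilon$ of the optimum, even with interventions that are a constant factor larger (Theorem~\ref{thm:hard}). The value of the optimum is equally hard to approximate. Thus no efficiently computable lower bound of the kind sought in \cite{SKDV} is always tight within $2-\epsilon$.
\item Under the same assumption, the randomized optimum and the optimum under the uniform prior cannot be approximated within $1+1/e-\epsilon$ (Theorem~\ref{thm:rand}).
\item The hard graphs are $d$-trees, a class that includes trees and complete graphs. On this class, for every $k$, we attain the factor two in quasi-polynomial time, up to an additive term $O(S(\chi,k))$ (Theorem~\ref{thm:dtree}). Theorem~\ref{thm:hard} tolerates such a term, so the constant two is optimal.
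\item For every connected chordal graph we define a lower bound $\gamma$ that can be computed in quasi-polynomial time. When $k$ is at least roughly the square of the number of single-vertex interventions needed for verification, we learn the DAG with $2\gamma+1$ interventions (Theorem~\ref{thm:chordal}). The constant two is optimal in this range as well.
\end{enumerate}

Several ingredients come from earlier work. Reductions from covering problems to decision trees go back to Hyafil and Rivest \cite{HR}. Searching an ordinary tree with $k$ queries per round is essentially generalized vertex ranking, which is solvable in polynomial time \cite{ZNN}. Clique separators and balanced partitions of clique trees were used for causal search in \cite{CSB,CS}. Dynamic programming over subtrees with few boundary nodes appears in \cite{BK}, and our samples are $\epsilon$-nets in the sense of \cite{HW}.

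\section{Background and Terminology}
\subsection{Essential graphs and interventions}
We use the model of \cite{SKDV}: there are no hidden variables, distributions are faithful, and experiments are noiseless. As in that paper, we work on one undirected component $G=(V,E)$ of the essential graph. It is a connected chordal graph with $n\ge2$ vertices, $r$ maximal cliques and clique number $\chi$. Put $\nu=n-r$. We write $\omega(H)$ for the clique number of a subgraph $H$. Logarithms have base two.

The unknown DAG belongs to the set $\D(G)$ of acyclic orientations of $G$ with no immorality, that is, those in which every parent set $\Pa(v)$ is a clique. The \emph{answer} to an intervention $I\subseteq V$ is the direction of every edge with exactly one end in $I$. The DAG is \emph{learned} when only one member of $\D(G)$ agrees with all answers.

Let $S=S(\chi,k)$ be the least number of subsets of a $\chi$-element set, each of size at most $k$, such that any two elements are separated by one of them. Counting and binary labels give
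\[
\max\{\lceil\log\chi\rceil,(\chi-1)/k\}\le S\le\lceil\chi/k\rceil\lceil\log\chi\rceil .
\]
We use the following known facts.
\begin{enumerate}[label=(F\arabic*),itemsep=0pt]
\item Any ordering of a clique of a chordal graph is the beginning of an ordering of all vertices in which the earlier neighbors of each vertex form a clique. Directing all edges forward gives a DAG with no immorality \cite{HB14}.
\item After any interventions, the edges of undetermined direction form disjoint connected induced subgraphs, the \emph{chain components}. The DAGs that agree with the answers are obtained by choosing a member of $\D(H)$ independently for each chain component $H$ \cite{HB12}.
\item An edge $u\to v$ is \emph{covered} if $\Pa(v)=\Pa(u)\cup\{u\}$. Any two members of $\D(G)$ are joined, within $\D(G)$, by a sequence of covered edge reversals that reverses only edges on which the two differ \cite{Chickering}.
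\item A deterministic adaptive algorithm with interventions of size at most $k$ needs at least $S$ interventions in the worst case \cite[Theorem 2 and the proof of Theorem 6]{SKDV}.
\item For every $D\in\D(G)$, the smallest number of single-vertex interventions whose answers determine $D$ lies between $\nu/2$ and $\nu$ \cite{PSS}.
\end{enumerate}

\subsection{Problem Definition}
Let $\OPT_k(G)$ be the least worst case number of interventions of size at most $k$ with which a deterministic adaptive algorithm learns the DAG. No limit is placed on its running time.

\begin{problem}
Given $G$ and $k$, how close to $\OPT_k(G)$ can an algorithm come if its total running time is polynomial or quasi-polynomial in $n$?
\end{problem}

We also consider expected costs. Let $\RAND_k(G)$ be the least worst case expected number of interventions of a randomized algorithm that always learns the DAG. Let $\AVG_k(G)$ be the least expected number when the DAG is uniform in $\D(G)$. Then $\AVG_k\le\RAND_k\le\OPT_k$.

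\subsection{Cutting trees}
Our auxiliary trees have \emph{nodes}, while $G$ has \emph{vertices}. The \emph{pieces} of a node set $Z$ in a tree $T$ are the components of $T-Z$. Call $Z$ \emph{tame} if each piece has at most two neighbors in $Z$. If tokens are placed on the nodes, some node, a \emph{centroid}, leaves at most half of them in each piece.

\begin{lemma}\label{lem:cut}
(a) If $q$ tokens are placed on $T$ and $b\ge0$ is an integer, one can find in polynomial time a tame set of at most $2q/(b+1)$ nodes that leaves at most $b$ tokens in each piece.

(b) Only $O(|T|^2)$ subtrees occur as pieces of tame sets. If each is marked good or bad, a smallest tame set with only good pieces can be found in polynomial time.
\end{lemma}

All proofs are given in the Appendix.

\section{$d$-Trees}
A \emph{$d$-tree} is built from a clique on $d\ge1$ vertices by repeatedly adding a vertex and joining it to an existing $d$-clique, its \emph{base}. We assume $n>d$, so that $\chi=d+1$ and $\nu=d$. Trees have $d=1$ and complete graphs have $d=n-1$.

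\subsection{Equivalence to a search game}
Let $\T$ have one node for each $d$-clique and each $(d+1)$-clique of $G$. Join a $(d+1)$-clique $Y$ to $Y\setminus\{v\}$ by an edge of \emph{color} $v$, for each $v\in Y$. Adding a vertex $v$ with base $P$ attaches the node $P\cup\{v\}$ to $P$, and attaches $d$ new leaves to that node. We call $v$ the \emph{newest vertex} of these $d+1$ nodes. By induction, $\T$ is a tree with at most $n^2$ nodes, and the nodes containing any given vertex form a subtree.

\begin{lemma}\label{lem:core}
In every $D\in\D(G)$, the vertices with fewer than $d$ parents form a $d$-clique $R$, the \emph{core}, which comes first in every topological order. Each ordered $d$-clique is the ordered core of exactly one $D$. For $v\notin R$, the set $\Pa(v)$ is the last node without $v$ on the path in $\T$ from $R$ to the nodes containing $v$.
\end{lemma}

Learning therefore consists of finding the core and sorting it. The following game describes the first task.

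\begin{definition}
A \emph{position} is a subtree $U$ of $\T$, initially $\T$ itself. In a \emph{move}, the learner plays at most $k$ vertices, the edges with these colors are deleted, and an adversary selects a component of what remains of $U$. A position is \emph{finished} if it contains at most one $d$-clique. Let $\Gamma_k$ be the least number of moves in which the learner can force a finished position.
\end{definition}

A vertex is \emph{common} in $U$ if it lies in every node of $U$. It is \emph{live} if it lies in some nodes but not in all. The live vertices are exactly the colors of the edges of $U$, so a played vertex is never live again. A subtree of a position never needs more moves than the position itself.

\begin{lemma}\label{lem:game}
We have $\Gamma_k\le\OPT_k(G)$. Conversely, a game strategy with at most $j$ moves yields, with polynomial overhead, a learning algorithm with at most $j+2S$ interventions of size at most $k$.
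\end{lemma}

\begin{lemma}\label{lem:halve}
A position with $q$ nodes can be finished in at most $\log q+d/k+1$ moves, computed in polynomial time.
\end{lemma}

\subsection{Deterministic algorithms: the factor two}
\begin{theorem}\label{thm:hard}
Fix $0<\epsilon<1$ and integers $C,c\ge1$, and assume $\mathrm{NP}\not\subseteq\mathrm{QP}$. Then no deterministic quasi-polynomial time algorithm, given $G$ and $k$, learns every $D\in\D(G)$ with at most
\[
(2-\epsilon)\OPT_k(G)+c(\log\chi)^c
\]
interventions of size at most $Ck$. Nor can the number $\OPT_k(G)$ be approximated within a factor $2-\epsilon$ in deterministic quasi-polynomial time. Both statements hold for $d$-trees with $k\ge(24\nu\lceil\log\chi\rceil)^2$.
\end{theorem}

We arrange many copies of one hitting set instance in levels. An experimenter who knows a small hitting set descends one level with each intervention. One who does not must spend two interventions on each level.

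\emph{Construction.} Let $A_1,\dots,A_M$ be nonempty proper subsets of $\{1,\dots,d\}$, and let $p,\Delta,m$ be positive integers. Form a rooted tree of \emph{sites} of three kinds. The root is a \emph{hub} of generation $0$. A hub of generation $i<m$ has $p$ children, called \emph{stations}. A station has $M$ children, called \emph{junctions}. A junction has $\Delta$ children, which are hubs of generation $i+1$.

Each site $w$ receives a $d$-clique $K_w$, and the root receives the initial clique. The clique of each station is identified with $\{1,\dots,d\}$. The $j$-th junction of a station keeps the subset $A_j$ of its parent's clique. Stations and hubs keep nothing. To build $K_w$, start with the parent's clique and consider in turn each vertex that is not kept. Create a new vertex whose base is the current clique, and let it replace that vertex. The final clique is $K_w$.

The result is a $d$-tree $G$ with $O(d(pM\Delta)^m)$ vertices when $\Delta\ge2$. Let $V_w$ be the union of the cliques of $w$ and its descendants. These sets are disjoint for sibling stations and for sibling hubs.

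\begin{lemma}\label{lem:gadget}
(a) If some $\tau$ elements meet every $A_j$ and $k=p\tau$, then $\OPT_k(G)\le m+O(\log(dpM\Delta)+S)$.

(b) If $I\cap V_w=\emptyset$, then all DAGs with core inside $V_w$ give the same answer to $I$.

(c) Let $\sigma$ be a station with junctions $J_1,\dots,J_M$. From any $I\subseteq V$ one can compute at most $|I\cap V_\sigma|$ elements that meet $A_j$ whenever $I$ meets $V_{J_j}$.
\end{lemma}

We take $m$ to be a power of $\log d$. The cost of sorting the core is then negligible, and the graph has quasi-polynomial size. The interventions in the hard instances are small: $k=n^{o(1)}$.

\subsection{Randomized Adaptive Algorithms}
A randomized algorithm profits from hitting most of the sets. The relevant problem is then maximum coverage, and the same construction gives a smaller gap.

\begin{theorem}\label{thm:rand}
Fix $\epsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{QP}$, neither $\RAND_k(G)$ nor $\AVG_k(G)$ can be approximated within a factor $1+1/e-\epsilon$ in deterministic quasi-polynomial time, given a $d$-tree $G$ and $k$.
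\end{theorem}

\subsection{A matching algorithm}
\begin{theorem}\label{thm:dtree}
There is a deterministic algorithm with running time $n^{O(\log^3n)}$ that, for every $d$-tree $G$ and every $k\ge1$, learns the DAG with at most $2\,\OPT_k(G)+O(S(\chi,k))$ interventions of size at most $k$. The hidden constants are absolute.
\end{theorem}

By (F4), this is always a constant factor approximation. In the instances of Theorem~\ref{thm:hard} we have $S=\lceil\log\chi\rceil$, so the leading constant cannot be lowered unless $\mathrm{NP}\subseteq\mathrm{QP}$.

The algorithm solves a relaxed game, in which a move plays some entire cliques and a few more vertices in each piece between them. Entire cliques leave no hitting set to be chosen, which makes this game tractable. A relaxed move is too large to perform, so we first play a small sample of each clique. The answer either leaves few enough live vertices for a second move, or exposes many vertices that lie almost entirely in the core. The latter can happen only $O(S)$ times.

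\section{General Chordal Graphs}
\subsection{A computable lower bound}
A general chordal graph has no single core. In place of subtrees we use the vertex sets that an adversary can leave entirely unoriented.

\begin{definition}
A \emph{cell} of a connected chordal graph $H$ is a nonempty connected vertex set $U$ with the following property. Some orientation of the edges not inside $U$ extends every member of $\D(H[U])$ to a member of $\D(H)$.
\end{definition}

We identify a cell with the graph it induces. A cell of a cell is a cell. By restriction, a cell of $H$ is a cell of every connected induced subgraph of $H$ that contains it. By (F2), chain components are cells of $G$. There may be exponentially many cells, but few are maximal among those that avoid a given clique.

\begin{lemma}\label{lem:cells}
Given a clique $K$ of $H$, one can list in polynomial time cells disjoint from $K$, such that every cell disjoint from $K$ lies in a listed cell.
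\end{lemma}

Fix a clique tree $T_H$ of $H$. Its nodes are the maximal cliques, and the nodes that meet any connected vertex set form a subtree. Let $Z$ be tame in $T_H$ and let $\Pi$ be a piece. Apply Lemma~\ref{lem:cells} to one neighbor of $\Pi$. If there is a second neighbor, apply the lemma to it within each listed cell. The resulting cells that meet only nodes of $\Pi$ are the \emph{outcomes} of $\Pi$. Then
\begin{equation}\label{eq:outcome}
\text{every cell disjoint from all cliques in $Z$ lies in an outcome of some piece.}
\end{equation}
Indeed, the nodes meeting such a cell lie in one piece $\Pi$. A listed cell containing it is connected and avoids the neighbors of $\Pi$, so it too meets only nodes of $\Pi$.

Put $\gamma(H)=0$ if $H$ is a single vertex. Otherwise put
\[
\gamma(H)=\max\Big\{\lceil\log\omega(H)\rceil,\ 1+\min_Z\max_U\gamma(U)\Big\}.
\]
Here $Z$ ranges over tame sets with $1\le|Z|\le2k$, and $U$ over the outcomes of the pieces of $Z$. An empty maximum is zero.

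\begin{lemma}\label{lem:gamma}
For every connected chordal $G$ and every $k$, we have $\gamma(G)\le\OPT_k(G)$. The value $\gamma(G)$, together with a set $Z$ as above whose outcomes all have smaller value, can be computed in time $n^{O(\log n)}$.
\end{lemma}

\subsection{Description of the algorithm}
Fix an integer $t\ge2$ and let $s=\lceil(2k)^{1/t}\rceil$. The algorithm runs in phases of $t$ interventions. Each chain component with at least two vertices is either \emph{active} or part of a \emph{parked} set. An active component $U$ is assigned a cell $H\supseteq U$, together with the set $Z$ that Lemma~\ref{lem:gamma} gives for $H$. Initially $U=H=G$. Step $i=1,\dots,t$ of a phase is as follows.
\begin{enumerate}[itemsep=0pt]
\item For each active $U$, put a token on every node of $Z$ that meets $U$. Apply Lemma~\ref{lem:cut}(a) to $T_H$ with $b=s^{t-i}-1$. \emph{Select} the vertices of $U$ that lie in the returned nodes.
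\item Intervene on all selected vertices, together with the vertices scheduled for this step by parked sets.
\item Each new component inside an active $U$ is wholly selected or wholly unselected. An unselected one stays active, with the same $H$ and $Z$. A selected one, say $W$, is parked. Color it properly with $\omega(W)$ colors. For the next $\lceil\log\omega(W)\rceil$ steps, schedule those vertices of $W$ whose color has a one in the corresponding binary digit.
\end{enumerate}
After step $t$, an active component meets no node of $Z$. By \eqref{eq:outcome} it lies in an outcome, which becomes its new cell.

\begin{theorem}\label{thm:chordal}
Fix $t\ge2$. Let $G$ be a connected chordal graph, and suppose that $k\ge12\nu\lceil\log\chi\rceil\lceil(2k)^{1/t}\rceil$. The algorithm runs in time $n^{O(\log n)}$ and learns the DAG with at most $t\gamma(G)+1\le t\,\OPT_k(G)+1$ interventions of size at most $k$. In particular, it achieves $2\,\OPT_k(G)+1$ whenever $k\ge(24\nu\lceil\log\chi\rceil)^2$.
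\end{theorem}

\section{Conclusions}
Without a size limit, a worst case optimal design can be found in polynomial time. With a limit $k$ given as input, a deterministic experimenter restricted to quasi-polynomial time must sometimes perform nearly twice the necessary number of experiments, unless $\mathrm{NP}\subseteq\mathrm{QP}$. We matched this factor, up to the stated additive terms, on $d$-trees for all $k$ and on all connected chordal graphs for large enough $k$.

We have not matched it for all pairs $(G,k)$. The remaining difficulty is that many chain components may compete for a small budget. We also do not know whether our guarantees can be achieved in polynomial time, or whether $1+1/e$ is the right constant for randomized algorithms. Our hardness results make no claim for a fixed value of $k$.

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:cut}}
(a) Root $T$. Repeatedly choose a deepest node whose remaining subtree holds more than $b$ tokens, and remove that subtree. At most $q/(b+1)$ nodes are chosen, and their pieces hold at most $b$ tokens each. Closing the set under least common ancestors at most doubles it. Each piece then has at most one neighbor above it. It has at most one below it, since two would have their least common ancestor inside the piece.

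(b) Call a subtree a \emph{candidate} if at most two edges leave it. There are $O(|T|^2)$ candidates. For a candidate $\Pi$, let $f(\Pi)$ be the least number of nodes whose deletion from $\Pi$ leaves only good candidates. If $\Pi$ is good, then $f(\Pi)=0$. Otherwise $f(\Pi)$ is the minimum of $1+\sum f(\Pi')$ over the nodes $y$ for which all components $\Pi'$ of $\Pi-y$ are candidates.

To justify this, we check that an optimal deletion set contains such a $y$. If at most one edge leaves $\Pi$, any deleted node will do. If two edges leave, the path in $\Pi$ between them contains a deleted node, since otherwise the component containing that path would have three neighbors. This node will do. The recurrence computes $f(T)$ in polynomial time. \qed

\subsection{Proof of Lemma \ref{lem:core}}
Parent sets are cliques and $\chi=d+1$. So the $i$-th vertex of a topological order has at most $\min\{i-1,d\}$ parents. These bounds add up to the number of edges of a $d$-tree, so all of them are attained. This proves the first statement, and shows that the ordered core determines all in-degrees. Two acyclic orientations with the same in-degrees are equal: the edges on which they differ enter and leave each vertex equally often, and would contain a directed cycle.

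Now take an ordered $d$-clique $R$ and root $\T$ at $R$. For $v\notin R$, let $Y_v$ be the highest node containing $v$. Its parent in $\T$ does not contain $v$, and is therefore the $d$-clique $Y_v\setminus\{v\}$. List $R$ first, and then the other vertices by increasing depth of $Y_v$. All vertices of $Y_v\setminus\{v\}$ precede $v$. By the edge count, $v$ has no other earlier neighbor. Directing the edges forward gives a member of $\D(G)$ with the stated core and parents. \qed

\subsection{Proof of Lemma \ref{lem:game}}
\emph{Lower bound.} The adversary keeps a position $U$ and an ordered list $L$ of the intervened vertices that are common in $U$. The invariant is that every DAG whose core is a node of $U$, and whose order begins with $L$, agrees with all answers.

The adversary treats an intervention $I$ as a move and replies optimally, with a component $U'$ that contains a $d$-clique. It appends to $L$ the vertices of $I\setminus L$ that are common in $U'$. Consider the DAGs described by $U'$ and the new list. A vertex of $I\cap L$ has its predecessors in $L$ as parents. Any other vertex of $I$ lies in no node of $U'$, so by Lemma~\ref{lem:core} it has the same parents in all these DAGs. They therefore give the same answer, which the adversary returns. Until $U$ is finished, at least two DAGs remain.

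\emph{Upper bound.} We perform each move $I$ as an intervention. By (F3), two DAGs with the same answer are joined by reversals of covered edges $u\to v$ with both ends in $I$ or both outside $I$. Such a reversal exchanges the in-degrees of $u$ and $v$. The last vertex of the core is the unique vertex of in-degree $d-1$. Hence it lies in $I$ for all DAGs with this answer, or for none.

The core $R$ changes only if $u$ is its last vertex, in which case $\Pa(v)=R$. The new core is $(R\setminus\{u\})\cup\{v\}$. It is joined to $R$ in $\T$ by two edges, with colors $v$ and $u$. There are thus two cases.
\begin{itemize}[itemsep=0pt]
\item \emph{The last core vertex is outside $I$.} Then all cores compatible with the answer lie in one component of $\T$ after the colors in $I$ are deleted. We take its intersection with the current position as the adversary's reply. It contains the true core.
\item \emph{The last core vertex is in $I$.} Then the answer determines $R\setminus I$, and we leave the game. At most $S$ interventions separate all pairs in $R\setminus I$. The binary digits of a proper coloring of $G[I]$ give at most $\lceil\log\chi\rceil\le S$ interventions that orient all edges inside $I$. Every edge at a vertex of $I$ is now known, and hence so is $R\cap I$. Every edge inside $R$ is known as well, which determines the DAG.
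\end{itemize}
If the game finishes, the core is known and $S$ interventions sort it. To decide which case holds, it suffices to find one DAG with the observed answer. By Lemma~\ref{lem:core} we can do so in polynomial time, by trying every $d$-clique with any order that agrees with the answer inside it. \qed

\subsection{Proof of Lemma \ref{lem:halve}}
Let $Y$ be a centroid of the position, with one token on each node. Play $k$ live vertices of $Y$, or all of them if there are fewer. If the new position omits $Y$, it has at most half as many nodes. Otherwise every played vertex has become common. In that case either all nodes contain $Y$ and the position is finished, or the number of common vertices has grown by $k$. An unfinished position has fewer than $d$ common vertices. \qed

\subsection{Proof of Lemma \ref{lem:gadget}}
(a) For a hub $u$ with parent junction $J$, let $\T_u$ consist of the nodes whose newest vertex was created at $u$ or below. The first of these vertices has base $K_J$, and each later one has its base in $\T_u$. No other vertex has its base in $\T_u$. So $\T_u$ is a component of $\T-K_J$. For the root hub put $\T_u=\T$.

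Suppose the position lies in $\T_u$, where $u$ has generation less than $m$. Play the hitting set in each of the $p$ stations of $u$. If the new position $U$ lies in $\T_{u'}$ for a hub $u'$ of the next generation, continue with $u'$.

Otherwise there are two possibilities. The first is that $U$ meets no such $\T_{u'}$. The second is that it meets some $\T_{u'}$ and its complement, and so contains $K_J$ for the parent $J$ of $u'$. This clique contains a played vertex $h$ of the station, and $h$ is then common in $U$. In both cases, every node of $U$ other than the initial clique has its newest vertex created at $u$ or at most three sites below $u$. So $U$ has $O(d^2pM\Delta)$ nodes. The same bound holds when we reach a hub of generation $m$.

After at most $m$ moves, we can therefore finish by Lemma~\ref{lem:halve}. Lemma~\ref{lem:game} and $d/k\le S$ give the claim.

(b) The graph $G[V_w]$ is built from $K_w$ by the rule that defines $d$-trees. Hence the nodes contained in $V_w$ form a subtree of $\T$. A vertex outside $V_w$ lies in none of them. By Lemma~\ref{lem:core}, its parents are the same for all cores in this subtree.

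(c) Keep the vertices of $I\cap K_\sigma$. Every other vertex of $I\cap V_\sigma$ lies in exactly one $V_{J_j}$; replace it by an element of $A_j$. Since $V_{J_j}\cap K_\sigma=A_j$, the resulting set is as required. \qed

\subsection{Proof of Theorem \ref{thm:hard}}
For every constant $C$, it is NP-hard to distinguish set systems with a hitting set of size $\tau$ from those with no hitting set of size at most $C\tau$ \cite{BGLR}. By adding unused elements, we may assume that all sets are proper, that $M,\tau\le d$, and that $d$ is large. Apply the construction with
\[
p=d^3,\qquad k=p\tau,\qquad \Delta=Ck+1,\qquad m=\lceil\log d\rceil^{c+1}.
\]
The graph has $d^{O(m)}$ vertices, so any time that is quasi-polynomial in $n$ is quasi-polynomial in $d$. Since $\nu=d$ and $\chi=d+1$, the promised bound on $k$ holds and $S=\lceil\log\chi\rceil$. In a yes-instance, Lemma~\ref{lem:gadget}(a) gives $\OPT_k(G)\le m+O(\log d)$.

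Consider the following adversary against interventions of size at most $Ck$. It keeps a site $w$, initially the root, such that all DAGs with core inside $V_w$ agree with its answers. Let $I$ be the next intervention.
\begin{itemize}[itemsep=0pt]
\item If $w$ is a hub, one of its stations $\sigma$ has $|I\cap V_\sigma|\le C\tau$. The adversary moves to a junction $J$ of $\sigma$ with $I\cap V_J=\emptyset$. If there is none, the adversary is \emph{stuck}, and Lemma~\ref{lem:gadget}(c) yields a hitting set of size at most $C\tau$.
\item If $w$ is a junction, one of its $\Delta>Ck$ hubs $u$ has $I\cap V_u=\emptyset$. The adversary moves there.
\end{itemize}
It then gives the common answer of Lemma~\ref{lem:gadget}(b). This takes time polynomial in $n$. Unless the adversary gets stuck, more than one DAG remains after any number of interventions smaller than $2m$.

In a no-instance it never gets stuck, so $\OPT_k(G)\ge\OPT_{Ck}(G)\ge2m$. As $\log d=o(m)$, this proves the statement about the value. Finally, suppose that an algorithm as in the theorem exists. On a yes-instance it uses at most $(2-\epsilon)m+o(m)<2m$ interventions, so it must make the adversary stuck. Running the two against each other therefore decides the instance in quasi-polynomial time. \qed

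\subsection{Proof of Theorem \ref{thm:rand}}
We use Feige's theorem on maximum coverage \cite[Theorem 5.3]{Feige}, with the roles of sets and elements exchanged. For every $\delta>0$, it is NP-hard to distinguish instances in which some $\tau$ elements meet all sets from instances in which any $\tau$ elements meet at most a fraction $\beta=1-1/e+\delta$ of them. In that reduction $d=O_\delta(\tau)$: the elements are pairs of a question and an answer of constant length, and $\tau$ is the total number of questions over all provers.

Add one unused element, and apply the construction with $p=1$, $k=\tau$, $m=\lceil\log(dM)\rceil^2$ and $\Delta=m^2k$. The size is quasi-polynomial, and $S=O_\delta(\log d)$. In a yes-instance, $\OPT_k(G)\le(1+o(1))m$ by Lemma~\ref{lem:gadget}(a). It remains to show that $\AVG_k(G)\ge(2-\beta-o(1))m$ in a no-instance.

Under the uniform prior, the core is a uniform $d$-clique, by Lemma~\ref{lem:core}. Every added vertex is the newest vertex of exactly $d$ such cliques. All but an $O(1/\Delta)$ fraction of the vertices are created at hubs of generation $m$. Hence with probability $1-o(1)$ the core lies inside $V_u$ for a hub $u$ of generation $m-1$. Condition on this event. The sets $V_u$ are disjoint and induce isomorphic graphs, so $u$ is uniform.

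Fix a deterministic algorithm. We move a pointer from the root toward $u$, once for each intervention $I$. Let $w'$ be the next hub on the way.
\begin{itemize}[itemsep=0pt]
\item If the pointer is at a hub and $I$ avoids $V_J$, where $J$ is the next junction on the way, move to $J$.
\item In every other case, move to $w'$ if $I$ avoids $V_{w'}$, and abort if it does not.
\end{itemize}
The process also stops on reaching $u$. By Lemma~\ref{lem:gadget}(b), the successive pointer locations determine the answers, and hence the next intervention. They place no further condition on the path below the pointer, so that part of the path remains uniform. The algorithm cannot finish while the process runs.

Each step aborts with probability at most $k/\Delta=1/m^2$, because the $\Delta$ hubs of a junction have disjoint sets $V_{w'}$. There are at most $2m$ steps. So for each $i\le m-2$, the pointer visits a hub of generation $i$ with probability at least $1-2/m$. By Lemma~\ref{lem:gadget}(c), it then moves to a junction with conditional probability at least $1-\beta$. Each of these visits costs one intervention. The expected cost is therefore at least $(m-1)(1-2/m)(2-\beta)$. Choosing $\delta<\epsilon$ completes the proof. \qed

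\subsection{Proof of Theorem \ref{thm:dtree}}
By Lemma~\ref{lem:game}, it suffices to finish the game in $2\Gamma_k+O(S)$ moves. Put $\lambda=\lceil\log n\rceil$ and $B=100\lambda^2$. If $d>k\lambda$, Lemma~\ref{lem:halve} finishes in $O(d/k)=O(S)$ moves. So assume $d\le k\lambda$. The same lemma then gives $\Gamma_k\le3\lambda+1$. If $k<2B$, exhaustive search to this depth finds an optimal strategy in time $n^{O(\lambda^3)}$. So assume also that $k\ge2B$.

\emph{The relaxed game.} A \emph{plan} for a position $U$ consists of a tame set $Z$ of at most $2k/B$ nodes of $U$, and a set $X_\Pi$ of at most $B$ vertices for each piece $\Pi$. From each piece $\Pi$, delete the edges whose color lies in $X_\Pi$ or in a node of $Z$ adjacent to $\Pi$. The remaining components are the \emph{successors} of the plan. Call $U$ \emph{$j$-solvable} if it is finished, or if $j\ge1$ and some plan has only $(j-1)$-solvable successors.

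We claim that a position that can be finished in $j$ moves is $j$-solvable. Let $X$ be the first move of such a strategy. For each $v\in X$ that occurs in $U$, put a token on a node of $U$ containing $v$. Take $Z$ from Lemma~\ref{lem:cut}(a) with $b=B$, and let $X_\Pi$ consist of the vertices whose tokens lie in $\Pi$. Suppose that $v\in X\setminus X_\Pi$ colors an edge of $\Pi$. The nodes containing $v$ are connected and include its token's node, so they include a node of $Z$ adjacent to $\Pi$. Thus no successor has an edge with a color in $X$. Each successor can therefore be finished in $j-1$ moves, and the claim follows by induction. In particular, $\T$ is $\Gamma_k$-solvable.

To test whether $U$ is $j$-solvable, try every set $X_\Pi$ for every possible piece, test the successors recursively, and apply Lemma~\ref{lem:cut}(b). This makes $n^{O(B)}$ recursive calls. For $j\le3\lambda+1$ the total time is $n^{O(\lambda^3)}$.

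\emph{Carrying out a plan.} Starting from $\T$ and the least possible $j$, we keep a $j$-solvable position $U$ that contains the actual position $U^*$. Fix a plan for $U$ with $(j-1)$-solvable successors. We describe an \emph{attempt} of two moves. We stop as soon as the actual position is finished.

Let $U^*$ have $d-a$ common vertices, so that $1\le a\le d$, and put $\theta=\min\{a,k\}/8$. For $Y\in Z$, let $L_Y$ be the set of vertices of $Y$ that are live in $U^*$. They all lie in the node of $U^*$ nearest to $Y$, so $|L_Y|\le a+1$. Consider the sets
\[
(L_Y\cap Y')\setminus R,\qquad Y',R\text{ nodes of }\T,
\]
that have size at least $\theta$. There are at most $n^4$ of them. Each contains at least a fraction $\theta/(a+1)\ge1/(16\lambda)$ of $L_Y$. The greedy algorithm therefore finds a subset of $L_Y$ that meets them all and has size at most $1+16\lambda\ln(n^4)\le50\lambda^2$.

The first move plays these subsets for all $Y\in Z$. Its size is at most $(2k/B)\cdot50\lambda^2=k$. Let $U'$ be the new position. No played vertex is live in $U'$, so
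\begin{equation}\label{eq:net}
|(L_Y\cap Y')\setminus R|<\theta\qquad\text{for all $Y\in Z$ and all nodes $Y',R$ of $U'$.}
\end{equation}
Let $L'_Y\subseteq L_Y$ be the set of vertices of $Y$ that are live in $U'$. Taking for $Y'$ the node of $U'$ nearest to $Y$ gives $|L'_Y\setminus R|<\theta$ for every node $R$ of $U'$. The second move is given by the first of the following cases that applies. In each case, $R$ denotes any node of the position after that move.
\begin{enumerate}[itemsep=0pt]
\item \emph{Some $Y\in Z$ has $|L'_Y|\ge k/4$.} Play $\lceil k/4\rceil$ vertices of $L'_Y$. More than $k/4-\theta\ge k/8$ of them lie in $R$. They are no longer live, so they have become common. Thus $a$ falls by at least $k/8$.
\item \emph{Some $Y\in Z$ is a node of $U'$.} Play $L'_Y$. The vertices of $Y\setminus L_Y$ were common in $U^*$, so \eqref{eq:net} with $Y'=Y$ gives $|Y\setminus R|<a/8$. No vertex of $Y$ is live now, so all of $Y\cap R$ is common. As $|Y|\ge d$, the new value of $a$ is below $a/8$.
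\item \emph{The position $U'$ lies in one piece $\Pi$.} Play $X_\Pi$ and the sets $L'_Y$ for the at most two nodes $Y\in Z$ adjacent to $\Pi$. These are at most $B+k/2\le k$ vertices. The new position lies in a successor of the plan. Replace $U$ by that successor and $j$ by $j-1$.
\end{enumerate}
After case 1 or 2, we make another attempt with the same plan. The value $a$ never increases. So these two cases occur $O(d/k+\log d+1)=O(S)$ times in all. Case 3 occurs at most $\Gamma_k$ times. The total number of moves is at most $2\Gamma_k+O(S)$. \qed

\subsection{Proof of Lemma \ref{lem:cells}}
\emph{A criterion.} A nonempty connected set $U$ is a cell if and only if there is a clique $P$, possibly empty, with two properties. It is disjoint from $U$ and completely joined to $U$, and the neighborhood of every component of $H-(U\cup P)$ is a clique.

Suppose that $P$ exists. Put $P$ first and $U$ next. Order each remaining component $Q$ by applying (F1) to $H[N(Q)\cup Q]$ and the clique $N(Q)$. Every parent set is then a clique, whichever member of $\D(H[U])$ is used.

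Conversely, let $U$ be a cell, and let $P$ consist of the outside vertices with an edge directed into $U$. Let $x\to u$ be such an edge, and let $u'\in U$ be a neighbor of $u$. By (F1), both directions of $uu'$ occur. The direction $u'\to u$ forces $x$ to be adjacent to $u'$, and the direction $u\to u'$ forces $x\to u'$. Hence each vertex of $P$ is a parent of all of $U$, and $P$ is a clique. Suppose that a component $Q$ of $H-(U\cup P)$ had two nonadjacent neighbors. Both would lie in $U$. A shortest path between them through $Q$ is induced, and both of its end edges point into $Q$. It would therefore contain an immorality.

\emph{The list.} We list the following sets, omitting empty ones.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item The sets $Y\setminus K$, for the maximal cliques $Y$ of $H$.
\item For each nonadjacent pair $x,y$, let $P_0=K\cap N(x)\cap N(y)$. Consider each component $F$ of the set of vertices adjacent to all of $P_0$. (If $P_0$ is empty, then $F=H$.) List $F$ if it avoids $K$.
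\item For each $F$ considered in (ii), and each maximal clique $Y\not\subseteq K$ of $F$, list the union of $Y\setminus K$ and those components of $F-Y$ that neither contain nor are adjacent to a vertex of $K\cap F$.
\end{enumerate}
The sets in (i) are cliques, and hence cells. Each $F$ satisfies the criterion with $P_0$. Indeed, otherwise an induced path would join two nonadjacent vertices of $F$ through vertices outside $F\cup P_0$. In a chordal graph, a vertex adjacent to both ends of an induced path is adjacent to all of it. So the whole path would lie in $F$, a contradiction. A set in (iii) is connected, and the rest of $F$ is adjacent to it only within the clique $Y\setminus K$. It is therefore a cell of $F$, and hence of $H$.

\emph{Completeness.} Let $U$ be a cell disjoint from $K$, with $P$ as in the criterion. If $U$ is a clique, it lies in a set of type (i). Otherwise take nonadjacent $x,y\in U$. All their common neighbors lie in $U\cup P$, so $P_0=K\cap P$. Let $F$ be the component in (ii) that contains $U$. If $F$ avoids $K$, we are done.

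Otherwise the clique $K\cap F$ is disjoint from $U\cup P$, and lies in one component $Q$ of $F-(U\cup P)$. The neighborhood $W$ of $Q$ in $F$ is a nonempty clique disjoint from $K$. In a clique tree of $F$, the subtree of nodes meeting $Q$ and the subtrees of the vertices of $W$ intersect pairwise. By the Helly property of subtrees, some maximal clique $Y$ contains $W$ and meets $Q$.

A vertex of $U\cap Y$ lies in $Y\setminus K$. A vertex of $U\setminus Y$ is separated from $Q$ by $W\subseteq Y$. Its component in $F-Y$ therefore neither contains nor is adjacent to a vertex of $Q$, and $Q$ contains $K\cap F$. So $U$ lies in the set of type (iii) for $F$ and $Y$. \qed

\subsection{Proof of Lemma \ref{lem:gamma}}
We prove $\gamma(H)\le\OPT_k(H)$ by induction on the number of vertices. Let $H$ have at least two vertices. By (F4), $\lceil\log\omega(H)\rceil\le\OPT_k(H)$. Let $I$ be the first intervention of an optimal algorithm for $H$. For each $v\in I$, put a token on a node of $T_H$ containing $v$. Lemma~\ref{lem:cut}(a) with $b=0$ gives a tame set $Z$ of at most $2k$ nodes that contains all tokens.

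Every outcome $U$ is then a cell disjoint from $I$. Extend the members of $\D(H[U])$ by the fixed orientation in the definition of a cell. The extensions all give the same answer to $I$. On them, any later intervention $I'$ is equivalent to $I'\cap U$. Hence $\gamma(U)\le\OPT_k(H[U])\le\OPT_k(H)-1$, as required.

For the computation, put one token for each vertex of $H$ on a node containing it, and let $Z$ consist of a centroid. Every outcome then has at most half as many vertices as $H$. By induction, $\gamma(G)\le\lceil\log n\rceil$. To test whether $\gamma(H)\le j$, first check that $\lceil\log\omega(H)\rceil\le j$. Then mark a possible piece other than $T_H$ good if all its outcomes have value at most $j-1$. Mark $T_H$ itself bad, and apply Lemma~\ref{lem:cut}(b). There are polynomially many recursive calls at each level, and at most $\lceil\log n\rceil$ levels. \qed

\subsection{Proof of Theorem \ref{thm:chordal}}
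\emph{Size of the interventions.} At any time, the chain components $U$ with at least two vertices satisfy
\begin{equation}\label{eq:budget}
\sum_U\omega(U)\le3\nu .
\end{equation}
This is a form of the clique bound of \cite{Squires,CSB}. To prove it, use (F1) and (F2) to choose a DAG in which each component begins with a maximum clique $v_1,v_2,\dots$. Exchanging $v_{2i-1}$ and $v_{2i}$ within that clique reverses one edge and gives another member of $\D(G)$. So a set of single-vertex interventions that determines this DAG must touch each such pair. By (F5), $\sum_U\lfloor\omega(U)/2\rfloor\le\nu$, and \eqref{eq:budget} follows.

Before step $i$ of a phase, an active component $U$ meets at most $s^{t-i+1}$ nodes of its set $Z$. For $i=1$ this holds because $|Z|\le2k\le s^t$. In step $i$, Lemma~\ref{lem:cut}(a) then returns at most $2s$ nodes, so at most $2s\,\omega(U)$ vertices of $U$ are selected. An unselected new component is connected and avoids the returned cliques. The nodes that meet it therefore lie in one piece, and at most $s^{t-i}-1$ of them belong to $Z$. This proves the bound for the next step, and shows that no node of $Z$ is met after step $t$.

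By \eqref{eq:budget}, each step selects at most $6s\nu$ vertices in total. Every scheduled vertex was selected in one of the previous $\lceil\log\chi\rceil$ steps. So each intervention has size at most $6s\nu(1+\lceil\log\chi\rceil)\le12s\nu\lceil\log\chi\rceil\le k$.

\emph{Number of interventions.} Let $g=\gamma(G)$. In phase $j$, every assigned cell $H$ has $\gamma(H)\le g-j+1$. A cell of value zero is a single vertex, so no component is active after phase $g$.

A set $W\subseteq H$ parked in phase $j\le g$ is parked after at most $tj$ interventions. It is disjoint from all active components and all other parked sets, so its schedule orients all of its edges. This takes $\lceil\log\omega(W)\rceil\le\gamma(H)\le g-j+1$ further interventions. The DAG is therefore learned after at most $\max_{j\le g}(tj+g-j+1)=tg+1$ interventions.

Lemma~\ref{lem:gamma} gives $g\le\OPT_k(G)$ and the running time. For $t=2$ we have $s\le2\sqrt k$, so the hypothesis holds whenever $k\ge(24\nu\lceil\log\chi\rceil)^2$. \qed

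\end{document}
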